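# On the Complexity of Saddle Point Escape in Non-convex Distributed Resource Allocation: Lazy Newton Steps and Price Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing an $(\epsilon,O(\sqrt\epsilon))$-second-order stationary point when $m$ networked agents with smooth non-convex costs share $n$ resources. The noisy gradient method of Qin and Pu is guaranteed to visit such a point, with high probability, within roughly $\epsilon^{-2}$ rounds. Under the same assumptions, we give a deterministic, anytime-feasible method that outputs one after $O(\epsilon^{-3/2})$ iterations. For fixed $n$, the agents together evaluate $O(m+m^{3/4}\epsilon^{-3/2})$ gradients, which is optimal among deterministic gradient-only methods. For a single resource and costs that are monotone far from the initial allocation, we reduce the communication exponentially: $O(D\log^2(m/\epsilon))$ rounds of $O(\log(m/\epsilon))$-bit messages suffice on a network of diameter $D$. With three resources, polynomially many bits are necessary.

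## 1. Introduction

In economic dispatch, demand response and related applications, a fixed supply must be divided among agents whose costs are private. We consider the problem

$$
\min_{\boldsymbol\theta\in(\mathbb R^n)^m}\ F(\boldsymbol\theta)\triangleq\sum_{i=1}^m f_i(\boldsymbol\theta_i)\qquad\text{subject to}\qquad\sum_{i=1}^m\boldsymbol\theta_i=\mathbf r. \tag{1.1}
$$

Here $m\ge2$, and the smooth, possibly non-convex cost $f_i$ is accessible only to agent $i$, through its gradient. The agents start from a feasible allocation $\boldsymbol\theta^0$. In each round they exchange messages with their neighbors in an undirected graph $\mathcal G$.

For convex costs, Laplacian-weighted gradient methods keep every iterate feasible [2, 3], and optimal first-order methods are known in the strongly convex case [4]. With one resource, the classical approach is bisection on the price, that is, on the multiplier of the constraint [5]. It takes logarithmically many steps.

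For non-convex costs, dual bisection can still be used to produce feasible points [6]. However, there may be no price at which the agents' best responses meet the constraint (see Section 5.2). Fast algorithms for local minima are known for concave and for indefinite quadratic knapsack problems [7, 8]. For general smooth costs, Qin and Pu [1] introduced Noisy Laplacian-weighted Gradient Descent (**NLGD**). Their main theorem states that, with high probability, one of roughly $\epsilon^{-2}$ iterates is approximately second-order stationary.

Better bounds follow by running centralized methods on the feasible subspace. Accelerated methods use $\tilde O(\epsilon^{-7/4})$ gradients of $F$ [9, 10], and this exponent is optimal in high dimension [11, 12]. Newton-type methods take $O(\epsilon^{-3/2})$ steps [13] and can be implemented by finite differences [14]. A Hessian of $F$ costs $O(n)$ gradients, so the trade-off in [15] gives first-order stationarity with $\tilde O(n+n^{1/3}\epsilon^{-3/2})$ gradients of $F$; see also [16]. Each gradient of $F$ costs $m$ local evaluations. For fixed $n$, the best of these bounds is therefore of order $m\epsilon^{-3/2}$ local evaluations, with polynomially many rounds.

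We use the separability of (1.1) to improve both counts. Our contributions are the following:

- Under the assumptions of [1] and for every $n$, we obtain a deterministic method that terminates after $O(\epsilon^{-3/2})$ iterations. For fixed $n$, it uses $O(m+m^{3/4}\epsilon^{-3/2})$ local gradients in total (Theorem 3.1). We prove a matching lower bound (Proposition 3.2).
- For $n=1$, with coercivity replaced by monotonicity far from the initial allocation, we show that $O(D\log^2(m/\epsilon))$ rounds suffice (Theorem 3.6). To our knowledge, no bound subpolynomial in $1/\epsilon$ was known for this class of costs with three or more agents, even for first-order stationarity.
- We show that polylogarithmic communication is impossible for $n=3$ (Proposition 3.7).

The first method combines known ideas: alternation between regularized Newton steps and negative curvature steps [17], Hessian updates triggered by displacement [15], and lazy updates by individual agents [18]. What we add is the choice of per-agent thresholds that gives the optimal dependence on $m$. Proposition 3.2 adapts the one-dimensional resisting oracle of [19], and Proposition 3.7 is a reduction from [23].

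The main new argument is the halving step behind the second method (Proposition 3.5). Shrinking a region that traps a solution is an idea used in [20, 21], where the cost is polynomial in $1/\epsilon$. Moving agents along non-monotone curves at a common height comes from the mountain-climbing problem [22].

Section 2 collects assumptions and supporting results, and Section 3 states the algorithms and theorems. Proofs are in Section 4 and examples in Section 5.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_k$ for the $k$-th unit vector, and $\bigoplus$ for block diagonal concatenation. The tangent space of (1.1) is $\mathcal T=\{\mathbf d:\sum_i\mathbf d_i=\mathbf 0\}$, and $\mathbf P$ is the orthogonal projector onto it. The symbol $\tilde O$ hides logarithmic factors. In the formal statements, $O$ hides only absolute constants.

## 2. Assumptions and Supporting Results

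### 2.1. Assumptions

The first three assumptions are those of [1].

**Assumption 2.1 (Lipschitz continuity).** Every $\nabla f_i$ is $L$-Lipschitz and every $\nabla^2f_i$ is $\rho$-Lipschitz, where $L,\rho>0$.

**Assumption 2.2 (Coercivity).** Every $f_i$ is coercive. We let $\Delta$ be an upper bound on $F(\boldsymbol\theta^0)-\sum_i\min f_i$.

**Assumption 2.3 (Connected network).** The graph $\mathcal G$ is connected. Its diameter is denoted by $D$.

In Theorem 3.6, the following condition takes the place of coercivity.

**Assumption 2.4 (Outward slopes).** There is a known $R>0$ such that $(\boldsymbol\theta_i-\boldsymbol\theta_i^0)^\top\nabla f_i(\boldsymbol\theta_i)\ge0$ whenever $\|\boldsymbol\theta_i-\boldsymbol\theta_i^0\|\ge R$.

*Remark 2.5.* For $n=1$, a coercive cost satisfies Assumption 2.4 for some $R$ whenever its critical points form a bounded set. The assumption places no restriction on the cost within distance $R$. It does exclude some coercive costs, such as $\sqrt{1+t^2}+2\sin t$.

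### 2.2. Second-order Stationarity

**Definition 2.6.** A feasible $\boldsymbol\theta$ is an *$(\epsilon,\gamma)$-second-order stationary point* of (1.1) if

$$
\|\mathbf P\nabla F(\boldsymbol\theta)\|\le\epsilon\qquad\text{and}\qquad\mathbf d^\top\nabla^2F(\boldsymbol\theta)\mathbf d\ge-\gamma\|\mathbf d\|^2\quad\text{for all }\mathbf d\in\mathcal T.
$$

*Remark 2.7.* Let $\mathbf L$ be the Laplacian of $\mathcal G$, and let $\chi\ge1$ be the ratio of its largest to its smallest nonzero eigenvalue. Put $\epsilon_g=\|\mathbf L\|^{1/2}\epsilon$ in the main theorem of [1], and take $\Delta$ equal to the initial gap. The iteration bound of that theorem is then at least $L\Delta\epsilon^{-2}$. Its conclusion is that, with high probability, some iterate satisfies $\|(\sqrt{\mathbf L}\otimes\mathbf I_n)\nabla F\|\le\epsilon_g$ and has curvature at least $-\chi\sqrt{\rho\epsilon}$ on $\mathcal T$.

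Since $\|(\sqrt{\mathbf L}\otimes\mathbf I_n)\mathbf g\|\le\|\mathbf L\|^{1/2}\|\mathbf P\mathbf g\|$, every $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point meets both requirements. Its curvature tolerance is smaller by the factor $\chi$.

### 2.3. Computation on a Spanning Tree

Fix a breadth-first spanning tree of $\mathcal G$. A *sweep* passes messages from the leaves to the root and back, and takes at most $2D$ rounds. One sweep gives all agents a sum or a maximum of local quantities. Each agent knows its own index and the parameters of the algorithm.

**Proposition 2.8.** Suppose agent $i$ holds $\mathbf g_i\in\mathbb R^n$ and an invertible symmetric matrix $\mathbf A_i$. Let $\mathbf A=\bigoplus_i\mathbf A_i$. With $O(1)$ sweeps and messages of $O(n^2)$ real numbers, the agents can decide whether $\mathbf A$ is positive definite on $\mathcal T$, and compute their blocks of the following vector:

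i) if it is not, a nonzero $\mathbf d\in\mathcal T$ with $\mathbf d^\top\mathbf A\mathbf d\le0$;

ii) if it is, the minimizer $\mathbf d$ of $\mathbf g^\top\mathbf d+\frac12\mathbf d^\top\mathbf A\mathbf d$ over $\mathcal T$.

## 3. Main Results

### 3.1. Any Number of Resources

Set

$$
\kappa=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad h=\frac1{13}\sqrt{\frac\epsilon\rho},\qquad\sigma=10\rho h,\qquad a=h\min\Big\{1,\frac{n^{1/2}}{m^{1/4}}\Big\},\qquad b=\frac{h^2}{a\sqrt m}.
$$

Note that $b\le a\le h$. Agent $i$ stores a gradient evaluated at a point $\mathbf z_i$ and a Hessian estimate $\mathbf H_i$ built at a point $\mathbf w_i$.

To build $\mathbf H_i$, the agent takes forward differences of $\nabla f_i$ at $\mathbf w_i$ with increment $a/\sqrt n$ and symmetrizes the resulting matrix. It then adds $t\mathbf I$, with $t\in[0,\rho a/2]$ chosen so that $\mathbf H_i+\sigma\mathbf I$ is invertible. This costs $n+1$ gradients. Each column of differences has error at most $\rho a/(2\sqrt n)$, so

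$$
\|\mathbf H_i-\nabla^2f_i(\mathbf w_i)\|\le\rho a. \tag{3.1}
$$

> **Algorithm 1. Lazy Newton Allocation**
>
> Start from $\boldsymbol\theta=\boldsymbol\theta^0$ and repeat the following steps.
>
> 1. In the first iteration, or if $\|\boldsymbol\theta_i-\mathbf w_i\|>a$, agent $i$ sets $\mathbf w_i=\boldsymbol\theta_i$ and builds $\mathbf H_i$.
> 2. In the first iteration, or if $\|\boldsymbol\theta_i-\mathbf z_i\|>b$, agent $i$ sets $\mathbf z_i=\boldsymbol\theta_i$ and evaluates $\nabla f_i(\mathbf z_i)$.
> 3. Obtain $\mathbf d$ from Proposition 2.8 with $\mathbf g_i=\nabla f_i(\mathbf z_i)+\mathbf H_i(\boldsymbol\theta_i-\mathbf z_i)$ and $\mathbf A_i=\mathbf H_i+\sigma\mathbf I$.
> 4. In case i), choose the sign of $\mathbf d$ so that $\mathbf g^\top\mathbf d\le0$. In case ii), if $\|\mathbf d\|\le h$, output $\boldsymbol\theta+\mathbf d$ and stop.
> 5. Set $\boldsymbol\theta\leftarrow\boldsymbol\theta+h\mathbf d/\|\mathbf d\|$.

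**Theorem 3.1.** Let Assumptions 2.1, 2.2 and 2.3 hold, and let $\epsilon>0$. All iterates of Algorithm 1 are feasible. After at most $13^3\kappa+1$ iterations, it outputs an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point. It uses $O(D(1+\kappa))$ rounds with messages of $O(n^2)$ real numbers. The number of gradient evaluations, summed over all agents, is

$$
O\Big(mn+\big(n^{1/2}m^{3/4}+n\,m^{1/2}\big)\kappa\Big).
$$

For fixed $n$, no deterministic method that sees only gradients can improve the last bound.

**Proposition 3.2.** Let $n\ge1$, $L\ge\sqrt{\rho\epsilon}$ and $\kappa\ge18$. Consider a deterministic algorithm, possibly centralized, that accesses the costs only through their gradients. Suppose it outputs a point with $\|\mathbf P\nabla F\|\le\epsilon$ on every instance satisfying Assumptions 2.1 and 2.2. Then its worst-case total number of gradient evaluations is at least $\max\{m,\ m^{3/4}\kappa/36\}$.

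### 3.2. A Single Resource

Let $n=1$. We measure the position of agent $i$ relative to $\theta_i^0$, so feasibility means that the positions sum to zero. Each agent replaces its marginal cost by a curve of the following kind.

**Definition 3.3.** A continuous $\phi:\mathbb R\to\mathbb R$ is a *price curve* if there is a doubly infinite increasing sequence of integers, called *nodes*, with two properties:

i) the value of $\phi$ at each node is an integer, called its *level*;

ii) between adjacent nodes, $\phi$ is affine and changes by $+1$ or $-1$.

Thus $\phi$ is 1-Lipschitz, and $\phi(x)$ is an integer exactly when $x$ is a node.

**Definition 3.4.** Let $\phi_1,\dots,\phi_m$ be price curves.

A *trap* consists of nodes $u_1,\dots,u_m$ of a common level $\nu$ such that $s=\sum_iu_i>0$ and $\phi_i\le\nu$ on $[u_i-s,u_i]$ for every $i$. We call $s$ its *size* and $[u_i-s,u_i]$ its $i$-th *window*.

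A *certificate* consists of an integer $\lambda$ and, for every $i$, adjacent nodes $p_i,q_i$ of levels $\lambda,\lambda+1$, respectively, such that one of the following holds:

a) $p_i<q_i$ for all $i$, and $\sum_ip_i\le0\le\sum_iq_i$;

b) $q_j<p_j$ for exactly one $j$, and $\sum_iq_i\le0\le\sum_ip_i$.

A certificate brackets a feasible point at which all prices agree. In type b), one agent has negative curvature, and the direction of the inequalities ensures that the other agents compensate for it.

**Proposition 3.5.** Suppose agent $i$ holds $\phi_i$ and its node $u_i$ of a trap of size $s$. With $O(\log(m+s))$ sweeps, the agents can compute either a certificate, or a trap of size at most $s/2$ whose windows lie in the old windows.

Each message consists of $O(1)$ integers. These are flags, agent indices, levels in $[\nu-s/2-1,\nu]$, or sums of at most $m$ nodes. Every such node lies in its old window or is adjacent to a node that does.

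To construct the curves, set

$$
\ell=\frac{\sqrt{\epsilon/\rho}}{6m^{1/4}},\quad\eta=\rho\ell^2,\quad k_0=\Big\lceil\frac R\ell\Big\rceil,\quad Q=\Big\lceil\frac L{\rho\ell}\Big\rceil+4,\quad Z=2Q^2,\quad B=mk_0Z.
$$

Define the rescaled marginal cost $\psi_i(x)=f_i'(\theta_i^0+\ell x/Z)/\eta$. For each integer $k$ with $|k|\le mk_0$, agent $i$ picks the integer $v_k\equiv k\pmod 2$ that satisfies

$$
v_k-\psi_i(kZ)\in(0,2]\ \text{ if }k>0,\qquad v_k-\psi_i(kZ)\in[-2,0)\ \text{ if }k\le0 .
$$

The number $J_k=|v_{k+1}-v_k|$ is odd and at most $L\ell/\eta+4\le Q$. On $[kZ,(k+1)Z]$, the nodes of $\phi_i$ are

$$
kZ+\lfloor tZ/J_k\rfloor,\qquad t=0,\dots,J_k,
$$

with levels running monotonically from $v_k$ to $v_{k+1}$. Outside $[-B,B]$, every integer is a node and $\phi_i$ has slope $1$.

> **Algorithm 2. Price Bisection**
>
> 1. Each agent builds $\phi_i$ and sets $u_i=3B-\phi_i(B)$.
> 2. Starting from the trap $(u_i)$, apply Proposition 3.5 repeatedly until it returns a certificate $(p_i,q_i)$.
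> 3. Use one sweep to compute $\sum_ip_i$ and $\sum_iq_i$. Let $\tau$ be the smallest number in $[0,1]$ with $(1-\tau)\sum_ip_i+\tau\sum_iq_i=0$.
> 4. Agent $i$ sets $x_i=(1-\tau)p_i+\tau q_i$ and outputs $\theta_i=\theta_i^0+\ell x_i/Z$.

**Theorem 3.6.** Let $n=1$, and let Assumptions 2.1, 2.3 and 2.4 hold. For $\epsilon>0$, put

$$
\Lambda=\log\Big(m+R\sqrt{\rho/\epsilon}+L/\sqrt{\rho\epsilon}\Big).
$$

Algorithm 2 outputs an $(\epsilon,\ m^{-1/4}\sqrt{\rho\epsilon})$-second-order stationary point after $O(D\Lambda^2)$ rounds, with messages of $O(\Lambda)$ bits. Each agent evaluates its derivative $O(m+m^{5/4}R\sqrt{\rho/\epsilon})$ times.

The bound on the message length is essential to the statement, since one unrestricted real number could encode a whole curve. Some restriction on $n$ is also necessary.

**Proposition 3.7.** There is a constant $c>0$ with the following property. Let $m=2$ and $n=3$, and consider the instances satisfying Assumptions 2.1–2.4 with $L=\rho=\Delta=R=1$. Any randomized protocol that finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with probability at least $2/3$ must exchange $\Omega(\epsilon^{-c})$ bits in the worst case, as $\epsilon\to0$.

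*Remark 3.8.* Neither algorithm needs shared randomness or $\sqrt{\mathbf L}$, and both identify their output. In exchange, they communicate over a spanning tree, and Algorithm 1 sends matrices.

Algorithm 2 keeps the allocation at $\boldsymbol\theta^0$ until its last step, and samples the costs away from that allocation. Its gradient count is better than that of Algorithm 1 in $\epsilon$, but worse in $m$. It does not guarantee $F(\boldsymbol\theta)\le F(\boldsymbol\theta^0)$.

## 4. Proofs

### 4.1. Proof of Proposition 2.8

Write $\mathbf A_i^{-1}=\mathbf B_i-\mathbf C_i\mathbf C_i^\top$, where $\mathbf B_i$ is the positive part of $\mathbf A_i^{-1}$. The columns of $\mathbf C_i$ are $\mathbf v/\sqrt{|\mu|}$, for orthonormal eigenvectors $\mathbf v$ of $\mathbf A_i$ with eigenvalues $\mu<0$. Put $\mathbf B=\sum_i\mathbf B_i$ and $\mathbf C=[\mathbf C_1\cdots\mathbf C_m]$.

We claim that $\mathbf A$ fails to be positive definite on $\mathcal T$ if and only if there are $\mathbf y$ and $\boldsymbol\xi=(\boldsymbol\xi_i)$ with

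$$
\boldsymbol\xi\ne\mathbf 0,\qquad\mathbf B\mathbf y+\mathbf C\boldsymbol\xi=\mathbf 0,\qquad\mathbf y^\top\mathbf B\mathbf y\le\|\boldsymbol\xi\|^2. \tag{4.1}
$$

Every $\mathbf d$ can be written as $\mathbf d_i=\mathbf B_i\mathbf y_i+\mathbf C_i\boldsymbol\xi_i$, and then

$$
\mathbf d^\top\mathbf A\mathbf d=\sum_i\mathbf y_i^\top\mathbf B_i\mathbf y_i-\|\boldsymbol\xi\|^2.
$$

Given (4.1), the choice $\mathbf y_i=\mathbf y$ therefore yields a vector as in i).

Conversely, let $\mathbf d$ be as in i). Then $\boldsymbol\xi\ne\mathbf 0$, since otherwise every $\mathbf B_i\mathbf y_i$ would vanish and $\mathbf d=\mathbf 0$. The range of $\mathbf B$ contains the ranges of the positive semidefinite matrices $\mathbf B_i$, so $\sum_i\mathbf B_i\mathbf y_i=\mathbf B\mathbf y$ for some $\mathbf y$. Now (4.1) follows from

$$
\sum_i\mathbf y_i^\top\mathbf B_i\mathbf y_i-\mathbf y^\top\mathbf B\mathbf y=\sum_i(\mathbf y_i-\mathbf y)^\top\mathbf B_i(\mathbf y_i-\mathbf y)\ge0 .
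$$

In one sweep, the root collects $\mathbf B$ and labeled columns of $\mathbf C$. Each agent forwards all columns available to it, up to a maximum of $n+1$. If the root obtains $n+1$ columns, a linear dependence among them solves (4.1) with $\mathbf y=\mathbf 0$. Otherwise it knows all of $\mathbf C$. It then decides (4.1) by examining the quadratic form $\boldsymbol\xi^\top(\mathbf C^\top\mathbf B^\dagger\mathbf C-\mathbf I)\boldsymbol\xi$ on the subspace where $\mathbf C\boldsymbol\xi\in\operatorname{range}\mathbf B$. Any solution it finds has $O(n)$ nonzero entries and is broadcast.

If (4.1) has no solution, then $\mathbf S=\sum_i\mathbf A_i^{-1}$ is invertible. Indeed, if $\mathbf S\mathbf y=\mathbf 0$ with $\mathbf y\neq\mathbf 0$, then $\mathbf d_i=\mathbf A_i^{-1}\mathbf y$ would be as in i). The minimizer in ii) is

$$
\mathbf d_i=\mathbf A_i^{-1}(\boldsymbol\lambda-\mathbf g_i),\qquad\boldsymbol\lambda=\mathbf S^{-1}\sum_j\mathbf A_j^{-1}\mathbf g_j,
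$$

and one more sweep computes it. ∎

### 4.2. Proof of Theorem 3.1

All steps lie in $\mathcal T$, so all iterates are feasible. Let $\mathbf H=\bigoplus_i\mathbf H_i$. After steps 1 and 2, inequality (3.1) gives $\|\mathbf H_i-\nabla^2f_i(\boldsymbol\theta_i)\|\le2\rho a$. Expanding $\nabla f_i(\mathbf z_i)$ around $\boldsymbol\theta_i$ then gives

$$
\|\mathbf g_i-\nabla f_i(\boldsymbol\theta_i)\|\le2\rho ab+\tfrac12\rho b^2\le\tfrac52\rho ab .
$$

Since $ab\sqrt m=h^2$ and the Hessians are block diagonal,

$$
\|\mathbf g-\nabla F(\boldsymbol\theta)\|\le\tfrac52\rho h^2,\qquad\|\mathbf H-\nabla^2F(\boldsymbol\theta)\|\le2\rho h. \tag{4.2}
$$

*Decrease.* Consider a step $\mathbf s=h\mathbf d/\|\mathbf d\|$, and let $q(\mathbf s)=\mathbf g^\top\mathbf s+\frac12\mathbf s^\top(\mathbf H+\sigma\mathbf I)\mathbf s$. In case i), both terms of $q(\mathbf s)$ are nonpositive. In case ii), $q$ is convex on $\mathcal T$, $q(\mathbf d)\le q(\mathbf 0)=0$, and $\mathbf s$ lies between $\mathbf 0$ and $\mathbf d$. So $q(\mathbf s)\le0$ in both cases. By Taylor's theorem and (4.2),

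$$
F(\boldsymbol\theta+\mathbf s)-F(\boldsymbol\theta)\le-\tfrac12\sigma h^2+\big(\tfrac52+1+\tfrac16\big)\rho h^3\le-\rho h^3 .
$$

The number $K$ of such steps is thus at most $\Delta/(\rho h^3)=13^3\kappa$. Each iteration takes $O(1)$ sweeps.

*Output.* At termination, $\|\mathbf d\|\le h$ and $\mathbf P(\mathbf g+\mathbf H\mathbf d)=-\sigma\mathbf d$. Hence

$$
\|\mathbf P\nabla F(\boldsymbol\theta+\mathbf d)\|\le\sigma h+\big(\tfrac52+2+\tfrac12\big)\rho h^2=15\rho h^2\le\epsilon .
$$

Also, $\mathbf H+\sigma\mathbf I$ is positive definite on $\mathcal T$. So the curvature of $F$ on $\mathcal T$ at $\boldsymbol\theta+\mathbf d$ is at least $-\sigma-2\rho h-\rho h=-\sqrt{\rho\epsilon}$.

*Evaluations.* The first iteration uses $(n+2)m$ gradients. Every step satisfies $\sum_i\|\mathbf s_i\|\le\sqrt m\,h$, so the agents' paths have total length at most $K\sqrt m\,h$. An agent travels more than $a$ between consecutive Hessian updates, and more than $b$ between consecutive gradient updates. The later iterations therefore use at most

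$$
K\sqrt m\,h\Big(\frac{n+1}a+\frac1b\Big)\le2K\max\{n\,m^{1/2},\ n^{1/2}m^{3/4}\}+Kn^{1/2}m^{3/4}
$$

gradients. ∎

### 4.3. Proof of Proposition 3.2

Take $\boldsymbol\theta^0=\mathbf 0$ and $\mathbf r=\mathbf 0$. Suppose the algorithm makes at most $E$ evaluations on every admissible instance. For numbers $a_i$ with $|a_i|\le2\epsilon$, answer every query to agent $i$ with $a_i\mathbf e_1$. Interrupt the algorithm if it asks for more than $E$ answers. Let $X_i$ be the set of first coordinates of the queries to agent $i$ and of the $i$-th block of the output, if there is one.

We construct costs consistent with these answers. If $a_i=0$ or $X_i$ is empty, put $\omega_i=0$. Otherwise let $\ell_i=\pi\sqrt{|a_i|/\rho}$, and obtain $Y_i$ from $X_i$ by filling in all gaps shorter than $2\ell_i$. Put

$$
\omega_i(t)=\cos^2\Big(\frac\pi2\min\{\operatorname{dist}(t,Y_i)/\ell_i,\ 1\}\Big).
$$

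Then $\omega_i=1$ on $X_i$ and $\int\omega_i\le2\ell_i|X_i|$. The function $a_i\omega_i'$ is bounded by $\frac12\sqrt{\rho|a_i|}\le L/\sqrt2$ and is $(\rho/2)$-Lipschitz.

Fix a smooth coercive $\zeta\ge0$ that vanishes on the unit ball and has bounded second and third derivatives. Define

$$
f_i(\mathbf x)=a_i\int_0^{x_1}\omega_i(t)\,dt+\zeta(\mathbf x/\beta).
$$

For large $\beta$, these costs are coercive and satisfy Assumption 2.1. Their gradients equal $a_i\mathbf e_1$ at all queries and at the output. Their initial gap is at most

$$
2\pi\rho^{-1/2}\sum_i|X_i|\,|a_i|^{3/2}. \tag{4.3}
$$

If (4.3) is at most $\Delta$, the instance is admissible. In that case the algorithm was not interrupted, and its output satisfies $\|\mathbf P\nabla F\|\le\epsilon$.

First suppose $E<m$, and answer all queries with $\mathbf 0$. Some agent $j$ is never queried. Take $a_j=2\epsilon$ and $a_i=0$ for $i\ne j$. Then (4.3) is at most $18\epsilon^{3/2}\rho^{-1/2}\le\Delta$. But at the output, $\|\mathbf P\nabla F\|^2=4\epsilon^2(1-1/m)>\epsilon^2$. This contradiction shows that $E\ge m$.

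Next take $a_i=(-1)^i\,2\epsilon/\sqrt m$. At any output, $\|\mathbf P\nabla F\|^2\ge4\epsilon^2(1-m^{-2})>\epsilon^2$. So (4.3) must exceed $\Delta$, which gives

$$
18(E+m)\,m^{-3/4}\epsilon^{3/2}\rho^{-1/2}>\Delta .
$$

Since $E\ge m$, it follows that $E>m^{3/4}\kappa/36$. ∎

### 4.4. Proof of Proposition 3.5

Let $c_i=u_i-s/2$ be the midpoint of the $i$-th window. For an integer $\lambda\le\nu$, define

$$
\begin{aligned}
q_i(\lambda)&=\min\{x\in[c_i,u_i]:\phi_i(x)\ge\lambda\},\\
l_i(\lambda)&=\max\big(\{x\in[u_i-s,c_i]:\phi_i(x)\ge\lambda\}\cup\{u_i-s\}\big).
\end{aligned}
$$

Both equal $c_i$ when $\lambda\le\phi_i(c_i)$. Hence there is a largest integer $M_i\le\nu$ with $q_i(M_i)-l_i(M_i)<s/2$. Let $M=\max_iM_i$. The curves are 1-Lipschitz, so $M\ge\nu-s/2-1$.

If $M<\lambda\le\nu$, then $q_i(\lambda)-l_i(\lambda)\ge s/2$ for every $i$. In particular $\phi_i(c_i)<\lambda$. Therefore $q_i(\lambda)$ is a node of level $\lambda$, and its left neighbor has level $\lambda-1$. Define

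$$
p_i(\lambda)=\text{the left neighbor of }q_i(\lambda+1)\quad(M\le\lambda<\nu),\qquad p_i(\nu)=u_i .
$$

Thus $p_i(\lambda)$ is a node of level $\lambda$ with $p_i(\lambda)\le u_i$.

**Lemma 4.1.** For $M<\lambda\le\nu$ and every $i$,

$$
c_i<q_i(\lambda)\le p_i(\lambda)\le u_i,\qquad\text{and}\qquad\phi_i\le\lambda\ \text{ on }\ [q_i(\lambda)-s/2,\ p_i(\lambda)].
$$

*Proof.* The first inequality holds because $\phi_i(c_i)<\lambda$. By continuity, $\phi_i\le\lambda$ on $[l_i(\lambda),q_i(\lambda)]$, and this interval has length at least $s/2$. For $\lambda=\nu$, the rest follows from the definition of a trap.

For $\lambda<\nu$, we have $q_i(\lambda)<q_i(\lambda+1)$, so $q_i(\lambda)\le p_i(\lambda)$. Every node in $[q_i(\lambda),p_i(\lambda)]$ has level at most $\lambda$, by the minimality of $q_i(\lambda+1)$. Hence $\phi_i\le\lambda$ on that interval as well. ∎

We use bisection in a form that needs no monotonicity. If a property holds at one end of an integer interval and fails at the other, logarithmically many tests find two consecutive integers at which it changes in the same direction.

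*Proof of Proposition 3.5.* The agents compute $M$ and $t=\sum_ip_i(M)$. They then distinguish three cases.

**Case 1: $t\le0$.** Since $\sum_ip_i(\nu)=s>0$, bisection finds $\lambda\in[M,\nu)$ with

$$
\sum_ip_i(\lambda)\le0<\sum_ip_i(\lambda+1).
$$

If $\sum_iq_i(\lambda+1)\ge0$, the pairs $(p_i(\lambda),q_i(\lambda+1))$ form a certificate of type a).

Otherwise, for $k=0,\dots,m$, assign $p_i(\lambda+1)$ to the agents $i\le k$ and $q_i(\lambda+1)$ to the others. The sum of the assigned nodes is negative for $k=0$ and positive for $k=m$. By Lemma 4.1, it changes by at most $s/2$ when $k$ increases by one. Bisection on $k$ therefore finds an assignment whose sum lies in $(0,s/2]$. By Lemma 4.1 again, this assignment is a trap of level $\lambda+1$.

**Case 2: $t>0$, and $\phi_i\le M$ on $[p_i(M)-t,\ p_i(M)]$ for every $i$.** Choose $j$ with $M_j=M$, and put

$$
z=p_j(M)-t=-\sum_{i\ne j}p_i(M)\ge u_j-s .
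$$

Let $v$ be the first node of level $M$ in $(z,p_j(M)]$. Then $\phi_j<M$ on $(z,v)$.

Suppose that $v-z>s/2$. Since $[z,v]$ lies in the $j$-th window, we have $z<c_j<v$. This gives $l_j(M)\le z$ and $q_j(M)=v$, contradicting $M_j=M$.

Hence $0<v-z\le\min\{t,s/2\}$. The node $v$ and the nodes $p_i(M)$, $i\ne j$, have sum $v-z$. By the hypothesis of this case, they form a trap of level $M$.

**Case 3: $t>0$, and some $\phi_j$ exceeds $M$ somewhere on $[p_j(M)-t,\ p_j(M)]$.** Fix such a $j$. For $M\le\lambda\le\nu$, put

$$
z(\lambda)=-\sum_{i\ne j}p_i(\lambda)\ge u_j-s .
$$

Call $\lambda$ *blocked* if $\phi_j>\lambda$ somewhere on $[z(\lambda),p_j(M)]$. The level $M$ is blocked by hypothesis. The level $\nu$ is not, because $\phi_j\le\nu$ on its window. So $M<\nu$, and bisection finds a blocked $\lambda\in[M,\nu)$ such that $\lambda+1$ is not blocked.

Let $v=\sup\{x\le p_j(M):\phi_j(x)>\lambda\}$. Since $\phi_j(p_j(M))=M\le\lambda$, continuity shows that $\phi_j(v)=\lambda$ and $v>z(\lambda)$. Thus $v$ is a node of level $\lambda$, its left neighbor $v^-$ has level $\lambda+1$, and

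$$
v+\sum_{i\ne j}p_i(\lambda)>0 .
$$

Put $s'=v^-+\sum_{i\ne j}q_i(\lambda+1)$. If $s'\le0$, the pair $(v,v^-)$ and the pairs $(p_i(\lambda),q_i(\lambda+1))$, $i\ne j$, form a certificate of type b).

Suppose $s'>0$. We show that $v^-$ and the nodes $q_i(\lambda+1)$, $i\ne j$, form a trap of size less than $s/2$. By Lemma 4.1,

$$
v^--s'=-\sum_{i\ne j}q_i(\lambda+1)\ge z(\lambda+1)\ge u_j-s. \tag{4.4}
$$

As $\lambda+1$ is not blocked, $\phi_j\le\lambda+1$ on $[v^--s',v^-]$.

Next, $v^-<p_j(M)<q_j(M+1)$ and $\phi_j(v^-)\ge M+1$. The minimality of $q_j(M+1)$ forces $v^-<c_j$, and so (4.4) gives $s'<s/2$. Lemma 4.1 now shows that $\phi_i\le\lambda+1$ on the new window of every $i\ne j$. This proves that the nodes form a trap.

**Nesting and cost.** In all three cases, a new trap $(u_i')$ satisfies $u_i'\le u_i$. The left end of its $i$-th window is $-\sum_{k\ne i}u_k'\ge u_i-s$, so the windows are nested.

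Computing $M$, computing $t$ and selecting the case take $O(1)$ sweeps. Each bisection test takes $O(1)$ sweeps, because it needs one sum and, in Case 3, one bit from agent $j$. There are $O(\log(m+s))$ tests. All transmitted numbers are of the stated kinds. ∎

### 4.5. Proof of Theorem 3.6

**Lemma 4.2.** The curves constructed in Section 3.2 have the following properties:

i) $\phi_i\ge1$ on $[k_0Z,\infty)$ and $\phi_i\le-1$ on $(-\infty,-k_0Z]$;

ii) $|\phi_i-\psi_i|\le4$ on $[-B,B]$;

iii) on each closed segment between adjacent nodes in $[-B,B]$, the slope of $\phi_i$ differs from $\psi_i'$ by at most $6/Z$.

*Proof.* Assumption 2.4 and the direction of rounding give $v_k\ge1$ for $k\ge k_0$, and $v_k\le-1$ for $k\le-k_0$. This proves i).

Fix an interval $[kZ,(k+1)Z]\subseteq[-B,B]$ and write $J=J_k$. Let $y_0$ be the chord of $\psi_i$ over this interval, and let $y_1$ be the affine function with end values $v_k,v_{k+1}$. The derivative $\psi_i'$ is Lipschitz with constant $\rho\ell^2/(\eta Z^2)=Z^{-2}$. Therefore

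$$
|\psi_i-y_0|\le\tfrac18,\qquad|\psi_i'-y_0'|\le\tfrac1Z,\qquad|y_0-y_1|\le2,\qquad|y_0'-y_1'|\le\tfrac4Z .
$$

Each node lies within distance one of the point at which $y_1$ attains its level. So $|y_1-\phi_i|\le J/Z\le1$.

A gap $w$ between adjacent nodes satisfies $|w-Z/J|\le1$, and hence $w\ge Z/(2J)$. The slopes of $y_1$ and $\phi_i$ thus differ by

$$
\Big|\frac JZ-\frac1w\Big|\le\frac J{Zw}\le\frac{2J^2}{Z^2}\le\frac1Z .
$$

Adding these errors proves ii) and iii). ∎

*Proof of Theorem 3.6.* By Lemma 4.2 i), each $\phi_i$ has a zero in $[-B,B]$. Hence $\phi_i\le2B$ on $(-\infty,B]$, and $1\le\phi_i(B)\le2B$. The nodes $u_i=3B-\phi_i(B)$ lie in $[B,3B]$ and have level $2B$. They therefore form a trap of size at most $3mB$.

*Cost.* The size of a trap is a positive integer. So a certificate appears within $1+\log_2(3mB)$ applications of Proposition 3.5. Since $\log(mB)=O(\Lambda)$, this takes $O(\Lambda^2)$ sweeps.

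All windows lie in $[-3mB,3B]$, and adjacent nodes are at most $Z$ apart. Every transmitted integer is thus $O(m^2B)$ in absolute value and has $O(\Lambda)$ bits. Each agent evaluates its derivative $2mk_0+1$ times, which is within the stated bound.

*Feasibility.* The inequalities defining a certificate guarantee that $\tau$ exists. The output is feasible because $\sum_ix_i=0$. Moreover, $\phi_i(x_i)=\lambda+\tau$ for every $i$.

If $\lambda+\tau\ge0$, Lemma 4.2 i) gives $x_i>-k_0Z$ for all $i$. As the $x_i$ sum to zero, it follows that $x_i<(m-1)k_0Z$. The case $\lambda+\tau\le0$ is symmetric. Hence $|x_i|<B$, and the segment between $p_i$ and $q_i$ lies in $[-B,B]$.

*First-order condition.* By Lemma 4.2 ii), $|f_i'(\theta_i)-\eta(\lambda+\tau)|\le4\eta$ for every $i$. Since $\mathbf P$ annihilates constant vectors,

$$
\|\mathbf P\nabla F(\boldsymbol\theta)\|\le4\eta\sqrt m=\epsilon/9 .
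$$

*Second-order condition.* Put $w_i=q_i-p_i$, so that $\phi_i$ has slope $1/w_i$ on its segment. We claim that $\sum_id_i^2/w_i\ge0$ for all $\mathbf d\in\mathcal T$.

For type a), all $w_i$ are positive and the claim is clear. For type b), $w_j<0$, all other $w_i$ are positive, and $\sum_iw_i\le0$. By the Cauchy–Schwarz inequality,

$$
d_j^2=\Big(\sum_{i\ne j}d_i\Big)^2\le\Big(\sum_{i\ne j}w_i\Big)\sum_{i\ne j}\frac{d_i^2}{w_i}\le|w_j|\sum_{i\ne j}\frac{d_i^2}{w_i},
$$

which proves the claim.

Finally, $f_i''(\theta_i)=(\eta Z/\ell)\,\psi_i'(x_i)$. So Lemma 4.2 iii) gives, for all $\mathbf d\in\mathcal T$,

$$
\sum_if_i''(\theta_i)d_i^2\ge\frac{\eta Z}\ell\Big(\sum_i\frac{d_i^2}{w_i}-\frac6Z\|\mathbf d\|^2\Big)\ge-6\rho\ell\|\mathbf d\|^2=-m^{-1/4}\sqrt{\rho\epsilon}\,\|\mathbf d\|^2 .\qquad∎
$$

### 4.6. Proof of Proposition 3.7

We use the following theorem of Babichenko, Dobzinski and Nisan [23, Theorem 2.2]. Two parties hold functions $w_1,w_2:\Gamma\to\{1,\dots,W\}$ on the grid $\Gamma=\{1,\dots,N\}^2\times\{1,2\}$. Then finding a local minimum of $w=w_1+w_2$ requires $N^{\Omega(1)}$ bits of randomized communication.

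In their hard instances, one party only vetoes vertices, and only the order of the other party's values matters. We may therefore take $N\le W\le N^{O(1)}$.

*Construction.* Extend $w_i$ to $\mathbb Z^3$ by $w_i(\mathbf v)=w_i(\bar{\mathbf v})+\|\mathbf v-\bar{\mathbf v}\|_1$, where $\bar{\mathbf v}$ is the point of $\Gamma$ nearest to $\mathbf v$. Every local minimum of the extended $w$ lies in $\Gamma$.

Let $G_i^0$ be the multilinear interpolant of $w_i$ plus $\frac14\sum_k\{x_k\}(1-\{x_k\})$, where $\{\cdot\}$ denotes the fractional part. Put $\delta=1/(100W)$. Let $\mu$ be a fixed smooth even probability density, rescaled to have support in $[-\delta,\delta]$. Obtain $G_i$ by convolving $G_i^0$ with $\mu$ in each coordinate, and set $G=G_1+G_2$.

*Claim.* If $\|\nabla G(\mathbf x)\|<\frac14$ and $\partial_k^2G(\mathbf x)>-1$ for all $k$, then the integer point $\mathbf v$ nearest to $\mathbf x$ is a local minimum of $w$.

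To prove this, fix $k$ and the other two coordinates. As a function of $x_k$, $G$ has the form $Y*\mu$, where $Y$ is continuous and $Y''=-1$ between consecutive integers. If $|x_k-v_k|\ge\delta$, then $\partial_k^2G(\mathbf x)=-1$. Hence $\|\mathbf x-\mathbf v\|_\infty<\delta$.

Suppose that $w(\mathbf v+\mathbf e_k)\le w(\mathbf v)-1$; the direction $-\mathbf e_k$ is symmetric. The right derivative $Y'(v_k+)$ equals $\frac12$ plus a weighted average of differences $w(\mathbf v'+\mathbf e_k)-w(\mathbf v')$. Each difference is at most $2W$, and $\mathbf v'=\mathbf v$ has weight at least $(1-2\delta)^2\ge1-4\delta$. Thus

$$
Y'(v_k+)\le\tfrac12-(1-4\delta)+8\delta W\le-0.38 .
$$

If $Y'$ jumps upward at $v_k$, then $Y'\le-0.38+2\delta$ within distance $2\delta$ of $v_k$, so $\partial_kG(\mathbf x)<-\frac14$. Otherwise $\partial_k^2G(\mathbf x)\le-1$. Both conclusions contradict the hypothesis, which proves the claim.

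*Scaling.* Each $G_i$ is nonnegative and coercive, with $G_i(\mathbf 0)=O(W)$. Its first derivatives are $O(W)$, and its second and third derivatives are $O(W^3)$. Also, $x_k\partial_kG_i(\mathbf x)\ge\frac34|x_k|$ when $|x_k|\ge N+1$. Consequently $\mathbf x^\top\nabla G_i(\mathbf x)\ge0$ for $\|\mathbf x\|\ge\beta$, where $\beta=CW^2$ and $C$ is a large absolute constant.

Set $\boldsymbol\theta^0=\mathbf 0$, $\mathbf r=\mathbf 0$, and

$$
f_1(\boldsymbol\theta_1)=W^{-10}G_1(\beta\boldsymbol\theta_1),\qquad f_2(\boldsymbol\theta_2)=W^{-10}G_2(-\beta\boldsymbol\theta_2).
$$

For large $N$, these costs satisfy the assumptions with $L=\rho=\Delta=R=1$. Each party can construct its own cost.

Let $\epsilon\le W^{-20}$, and let $\boldsymbol\theta$ be an $(\epsilon,\sqrt\epsilon)$-second-order stationary point. On the feasible set, $F=W^{-10}G(\beta\boldsymbol\theta_1)$. So at $\mathbf x=\beta\boldsymbol\theta_1$,

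$$
\|\nabla G(\mathbf x)\|\le\sqrt2\,W^{-10}/\beta,\qquad\partial_k^2G(\mathbf x)\ge-2/\beta^2 .
$$

By the claim, the first party obtains a local minimum of $w$, which it can announce with $O(\log N)$ bits. Taking $N$ to be a sufficiently small power of $1/\epsilon$ completes the proof. ∎

## 5. Examples

The examples below are analytical; we report no simulations.

### 5.1. Smart Grid Costs

The smart grid model of [1] has $n=1$ and $f_i(\theta)=a_i\theta^2-b_i\log(1+\theta^2)$, with $a_i,b_i>0$. The derivative $2\theta\big(a_i-b_i/(1+\theta^2)\big)$ has the sign of $\theta$ once $\theta^2\ge b_i/a_i$. Theorem 3.6 therefore applies with

$$
L=2\max_i(a_i+b_i),\qquad\rho=4\max_ib_i,\qquad R=\max_i\Big(|\theta_i^0|+\sqrt{b_i/a_i}\Big).
$$

For any fixed instance of this model, the guaranteed number of rounds falls from roughly $\epsilon^{-2}$ for NLGD to $O(\log^2(1/\epsilon))$.

### 5.2. An Instance Without a Clearing Price

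Let $m=2$, $r=0$, $f_1(\theta)=\theta^2-2\log(1+\theta^2)$ and $f_2(\theta)=2\theta^2$. The function $F(\theta,-\theta)$ is even and has second derivative at least $2$. Its only stationary point is the origin, where $f_1''(0)=-2$.

Hence there is no price $\lambda$ for which local minimizers of the two functions $f_i(\theta)-\lambda\theta$ sum to zero. Bisection on the agents' best responses cannot solve this instance. Certificates of type b) account for solutions of this kind.

## 6. Conclusions and Discussion

Under the assumptions of [1], second-order stationary allocations can be computed deterministically in $O(\epsilon^{-3/2})$ feasible iterations. For fixed $n$, and in the parameter range of Proposition 3.2, the deterministic gradient-only complexity is $\Theta(m+m^{3/4}\Delta\sqrt\rho\,\epsilon^{-3/2})$. With one resource and outward slopes, polylogarithmic communication suffices for any number of agents, however many local minima the costs have. With three resources it does not.

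We have not proved the polylogarithmic bound under coercivity alone, and our results for $n=2$ do not go beyond Theorem 3.1 and Proposition 3.2. We also leave open whether $\Lambda^2$ can be replaced by $\Lambda$ in Theorem 3.6, and whether its output can be required to cost no more than the initial allocation.

## References

[1] L. Qin and Y. Pu, *On the convergence of a noisy gradient method for non-convex distributed resource allocation: Saddle point escape*, arXiv:2508.06922, 2025.

[2] Y. C. Ho, L. Servi, and R. Suri, *A class of center-free resource allocation algorithms*, Large Scale Systems, 1 (1980).

[3] L. Xiao and S. Boyd, *Optimal scaling of a gradient method for distributed resource allocation*, J. Optim. Theory Appl., 129 (2006).

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, *Decentralized optimization with coupled constraints*, arXiv:2407.02020, 2024.

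[5] M. Patriksson, *A survey on the continuous nonlinear resource allocation problem*, European J. Oper. Res., 185 (2008).

[6] L. Manieri, A. Falsone, and M. Prandini, *DualBi: A dual bisection algorithm for non-convex problems with a scalar complicating constraint*, arXiv:2402.03013, 2024.

[7] J. J. Moré and S. A. Vavasis, *On the solution of concave knapsack problems*, Math. Program., 49 (1991).

[8] S. A. Vavasis, *Local minima for indefinite quadratic knapsack problems*, Math. Program., 54 (1992).

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM J. Optim., 28 (2018).

[10] C. Jin, P. Netrapalli, and M. I. Jordan, *Accelerated gradient descent escapes saddle points faster than gradient descent*, COLT, 2018.

[11] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.

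[12] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization*, arXiv:2610.00245, 2026.

[13] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006).

[14] N. Doikov and G. N. Grapiglia, *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians*, arXiv:2309.02412, 2023.

[15] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.

[16] A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608, 2026.

[17] C. W. Royer and S. J. Wright, *Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization*, SIAM J. Optim., 28 (2018).

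[18] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, *LAG: Lazily aggregated gradient for communication-efficient distributed learning*, NeurIPS, 2018.

[19] S. Chewi, S. Bubeck, and A. Salim, *On the complexity of finding stationary points of smooth functions in one dimension*, ALT, 2023.

[20] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, COLT, 2020.

[21] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, arXiv:2310.09157, 2023.

[22] J. V. Whittaker, *A mountain-climbing problem*, Canad. J. Math., 18 (1966).

[23] Y. Babichenko, S. Dobzinski, and N. Nisan, *The communication complexity of local search*, STOC, 2019; arXiv:1804.02676.
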